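# Step Allocation Rules in Noisy Large Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large contests in which agents of $n$ types choose effort and a monotone rule allocates prizes according to a score with additive noise. Suppose the noise is totally positive, as normal, logistic and Gumbel noise are. Then every continuous objective that is additive across agents is maximized by a rule with at most $n+1$ steps, even if utility is not separable. Valvassori Bolgè obtained this bound for perfectly observed effort. If utility is separable and costs are convex and ordered, $n$ steps maximize aggregate effort. Both bounds are attained. For identical agents, a threshold followed by a lottery therefore maximizes aggregate effort for every convex cost, and total positivity of order three suffices. Log-concave noise does not suffice: we give an example with a strictly convex cost in which no rule with finitely many steps is optimal. The bound $n+1$ also holds for mixtures of exponential distributions, such as Pareto noise.

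## 1. Introduction

Funding agencies and universities often sort applicants into a few tiers and draw lots within a tier. Valvassori Bolgè [VB26] explains this practice in a contest with a continuum of agents. When effort is perfectly observed, he shows that two steps are enough for any continuous objective, and that $n+1$ steps are enough with $n$ types [VB26, Theorems 5 and 7].

Noise makes the problem much harder, because a local change in the rule alters the winning probability at every effort. For noisy scores and endogenous effort, [VB26, Theorem 8] solves one case. Agents are identical, the objective is aggregate effort, the noise is log-concave, and marginal cost has non-decreasing elasticity. The general case is described there as losing tractability, and non-separable utility is left as an open problem.

In this paper we ask: *how many steps does the designer need when scores are noisy?* Our answers rest on total positivity of the noise, a property that the normal and logistic examples of [VB26] have to every order.

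First, under total positivity of order $2n+3$, the noise-free bound of $n+1$ steps remains valid (Theorem 3). It holds for every continuous additive objective and every scale of noise. Costs need not be convex or smooth, types need not be ordered, and utility need not be separable.

Second, for separable utility and ordered convex costs, one step can be saved (Theorem 4). Under total positivity of order $2n+1$, any equilibrium can be replaced by an equilibrium of an $n$-step rule. Each type keeps its payoff and its share of the prizes, and exerts weakly more effort on average. Neither bound can be lowered (Proposition 1).

Third, for identical agents, a threshold followed by a lottery maximizes aggregate effort without any condition on the elasticity of the convex cost (Corollary 2). Here we assume less than [VB26, Theorem 8] about the cost and more about the noise, namely total positivity of order three. Some extra assumption is unavoidable: with log-concavity alone, every rule with finitely many steps can be suboptimal (Proposition 2). Among smooth, strictly log-concave noises, order three is exactly the condition under which one step is optimal for all costs and all objectives that are increasing and concave in cost (Theorem 5).

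The method is to view a rule as a distribution of random cutoffs and to replace that distribution by a quadrature formula. The new rule gives the same winning probabilities at the chosen efforts and weakly lower ones at all others. It thus preserves all incentive constraints at once, and no first-order approach is needed.

Section 2 states the replacement result, Section 3 applies it to contests, and Section 4 treats heavy tails and quotas. Section 5 concludes. Proofs are in the Appendix.

**Related Literature.** Large contests are studied in [OS16], [MTV22] and [AC24]. We use the model of [MTV22], with the design problem of [VB26]. The reduction to $n+1$ effort levels and the use of Jensen's inequality to bound aggregate effort come from [VB26], which builds on the extreme-point approach of [KMS21]. What we add is the passage from few effort levels to few steps in the presence of noise.

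Contest design with finitely many agents is studied in [LLN23] and [DRZ24]. The latter finds optimal performance standards for identical agents under the first-order approach. Randomized admission without noise is analyzed in [LGB21], and classification rules for a binary action in [PP26].

Total positivity and related sign-change conditions are used in moral hazard by [Jew88] and [CS20]. Our main tool is the classical Markov–Krein theory of moments [KS66]. The same theory yields experimental designs with few support points [DM11].

## 2. Step Rules and Total Positivity

Let $\mathcal X=[-\infty,\infty)$. Let $\epsilon$ have a continuous distribution function $F$, and write $\bar F=1-F$ and $K(x,t)=\bar F(t-x)$.

An *allocation rule* is a non-decreasing, right-continuous function $g:\mathbb R\to[0,1]$. Equivalently, $g(y)=\nu([-\infty,y])$ for a measure $\nu$ on $\mathcal X$ of mass $g(\infty)\le1$. An agent with score $x+\epsilon$ wins with probability
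$$P_g(x)=\mathbb E\,g(x+\epsilon)=\int K(x,t)\,d\nu(t).$$
We set $P_g(-\infty)=g(-\infty)$, so that $P_g$ is continuous on $\mathcal X$.

The rule has *at most $m$ steps* if $g=\sum_{j=1}^m\alpha_j\mathbb I_{[t_j,\infty)}$ with $\alpha_j\ge0$ and $t_j\in\mathcal X$. A lottery open to everybody ($t_j=-\infty$) counts as a step. A *threshold lottery* is a rule $\alpha\mathbb I_{[t,\infty)}$ with $t\in\mathbb R$ and $\alpha\in(0,1]$.

**Definition 1.** The noise is *totally positive of order $r$*, or $\mathrm{TP}_r$, if $\det[K(x_i,t_j)]_{i,j\le p}\ge0$ for all $p\le r$ and all real $x_1<\dots<x_p$ and $t_1<\dots<t_p$. It is *strictly* $\mathrm{TP}_r$ if these determinants are positive.

The property does not depend on the scale of the noise, and $\mathrm{TP}_2$ is log-concavity of $\bar F$. If the density is a Pólya frequency function, the noise is $\mathrm{TP}_r$ for all $r$, since $K$ is the composition of the totally positive kernels $f(y-x)$ and $\mathbb I\{y\ge t\}$. This covers normal, logistic, Gumbel, Laplace and exponential noise, and independent sums of them [Kar68, Chapter 7].

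We use the following classical result.

**Theorem 1** (Markov–Krein; [KS66, Chapter II, §§2–3]). *Let $v_1,\dots,v_{2m}$ be continuous on a compact interval $I$, with $\det[v_i(t_j)]>0$ whenever $t_1<\dots<t_{2m}$. Let $\nu$ be a finite measure on $I$ with infinite support. Then some measure supported on exactly $m$ interior points of $I$ gives each $v_i$ the same integral as $\nu$.*

The next theorem is the main mathematical result. In applications, $B(x)$ is the largest winning probability that can be offered at $x$ without attracting a deviation.

**Theorem 2.** *Let the noise be $\mathrm{TP}_{2m+1}$. Let $g$ be a rule and let $B:\mathcal X\to\mathbb R$ be continuous, with $P_g\le B$. Take points*
$$a_1\le z_1\le b_1\le a_2\le\dots\le a_m\le z_m\le b_m$$
*of $\mathcal X$ such that $P_g=B$ at every $a_i$ and $b_i$. Then there is a rule $h$ with at most $m$ steps such that:*

1. *$P_h\le B$ on $\mathcal X$, and $h(\infty)\le g(\infty)$;*
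2. *for every $i$, $P_h=B$ at some point of $[a_i,z_i]$ and at some point of $[z_i,b_i]$.*

Taking $B=P_g$ and $a_i=z_i=b_i$ gives a special case.

**Corollary 1.** *Let the noise be $\mathrm{TP}_{2m+1}$. For every rule $g$ and all $x_1,\dots,x_m\in\mathcal X$, there is a rule $h$ with at most $m$ steps such that $P_h\le P_g$ on $\mathcal X$, with equality at $x_1,\dots,x_m$.*

## 3. Large Contests with Noisy Performance

There are $n$ types, with masses $q_i>0$ summing to one, and a mass $k\in(0,1)$ of prizes. An agent who chooses $x\in\mathcal X$ exerts effort $e^x$ and obtains the score $x+\epsilon$. All types face the same rule and the same noise distribution. Type $i$ has utility $u_i(p,x)$, where $p$ is the winning probability.

**Assumption 1.** Each $u_i$ is continuous on $[0,1]\times\mathcal X$ and strictly increasing in $p$. There is $\bar x\in\mathbb R$ such that $u_i(1,x)<u_i(0,-\infty)$ for $x>\bar x$.

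The set $A_i(g)$ of maximizers of $u_i(P_g(x),x)$ is then a nonempty compact subset of $[-\infty,\bar x]$.

**Definition 2.** A rule $g$ and probability measures $\mu=(\mu_1,\dots,\mu_n)$ on $\mathcal X$ form an *equilibrium* if
$$\mu_i(A_i(g))=1\ \text{ for all } i,\qquad \sum_iq_i\int P_g\,d\mu_i=k.$$

As in [VB26], the designer chooses among equilibria. In that paper an agent who chooses $-\infty$ never wins. With continuous costs, each of its equilibria is an equilibrium in our sense, and the two notions agree when $g(-\infty)=0$. The threshold lotteries found below are therefore optimal under either convention.

### 3.1. General Objective Functions

Given continuous functions $\Phi_i$ on $[0,1]\times\mathcal X$, the designer maximizes
$$\Pi(g,\mu)=\sum_iq_i\int\Phi_i(P_g(x),x)\,d\mu_i(x).$$

**Theorem 3.** *Let Assumption 1 hold and let the noise be $\mathrm{TP}_{2n+3}$. Then $\Pi$ attains its maximum at an equilibrium in which at most $n+1$ effort levels are chosen and the rule has at most $n+1$ steps.*

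Thus the bounds of [VB26, Theorems 5 and 7] hold under normal or logistic noise of any variance, and without separable utility. For identical agents, two steps suffice.

### 3.2. Aggregate Effort with Heterogeneous Agents

**Assumption 2.** Utility is $u_i(p,x)=Vp-c_i(x)$ with $V>0$. Each $c_i$ is continuous on $\mathcal X$, strictly increasing and unbounded, with $c_i(-\infty)=0$. For $i<n$, the difference $c_i-c_{i+1}$ is strictly increasing.

This implies Assumption 1. We write $c_i(x)=C_i(e^x)$ and call the equilibrium payoff $W_i\ge0$ the *rent* of type $i$. *Aggregate effort* is $\sum_iq_i\int e^x\,d\mu_i$.

**Theorem 4.** *Let Assumption 2 hold and let the noise be $\mathrm{TP}_{2n+1}$. For every equilibrium $(g,\mu)$ there is an equilibrium $(h,\mu')$ such that $h$ has at most $n$ steps and, for every type $i$:*

1. *the rent and the average winning probability are unchanged;*
2. *$\int\psi(c_i)\,d\mu_i'\ge\int\psi(c_i)\,d\mu_i$ for every continuous concave $\psi$.*

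*Hence every objective $\sum_iq_i\int\psi_i(c_i)\,d\mu_i$ with continuous concave $\psi_i$ is maximized by a rule with at most $n$ steps. If the $C_i$ are convex, this applies to aggregate effort.*

The same rule $h$ serves for all concave objectives, and no agent loses from the simplification.

### 3.3. Homogeneous Agents

Let $n=1$. We use the noise assumption of [VB26, Assumption 3], reading "strictly increasing" there as "strictly positive".

**Assumption 3.** $F$ has a positive, continuously differentiable and strictly log-concave density $f$ on $\mathbb R$.

The hazard rate $\eta=f/\bar F$ is then strictly increasing. In this class, Theorem 4 has a converse.

**Theorem 5.** *Let $n=1$ and let Assumption 3 hold. The following are equivalent:*

1. *The noise is $\mathrm{TP}_3$.*
2. *For every $k$, every $V$ and $c$ as in Assumption 2, and every continuous, increasing, concave $\psi$, a one-step rule maximizes $\int\psi(c)\,d\mu$.*

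We next ask when the designer uses the lottery.

**Corollary 2.** *Let $n=1$ and let Assumption 2 hold, with $C$ strictly convex and differentiable on $(0,\infty)$. Let the noise be $\sigma\epsilon$, where $\epsilon$ satisfies Assumption 3 and is $\mathrm{TP}_3$. Put $H=\eta(\bar F^{-1}(k))$, computed from $\epsilon$.*

1. *For every $\sigma>0$, a threshold lottery maximizes aggregate effort.*
2. *If $\sigma\ge H$, a deterministic threshold ($\alpha=1$) is optimal, and all agents exert the effort $\xi$ that solves $\xi C'(\xi)=kVH/\sigma$.*
3. *As $\sigma\to0$, maximal aggregate effort tends to $C^{-1}(kV)$. For all small $\sigma$, every optimal threshold lottery has $\alpha<1$.*

The constant $H$ is the best one that does not depend on the cost. Indeed, for $C(\xi)=\xi^p$ with $p>1$, the deterministic threshold is optimal only if $\sigma\ge H/p$ [VB26, Corollary 1].

### 3.4. Sharpness

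The bounds in Theorems 3 and 4 are attained with quadratic costs.

**Proposition 1.** *Fix $n$ and any continuous $F$. Let $q_i=1/n$ and $C_i(\xi)=(n+1-i)\xi^2$, and let the noise be $\sigma\epsilon$.*

1. *For suitable $V$ and $k$ and all small $\sigma$, no rule with fewer than $n$ steps maximizes aggregate effort.*
2. *For suitable $V$, $k$ and $(\Phi_i)$ and all small $\sigma$, no rule with fewer than $n+1$ steps maximizes $\Pi$.*

Under log-concavity alone, there is no bound on the number of steps.

**Proposition 2.** *Let $n=1$ and $V=1$. There are a prize mass $k$, a noise satisfying Assumption 3, and a cost satisfying Assumption 2, such that no rule with finitely many steps maximizes aggregate effort. The cost $C$ is twice continuously differentiable on $(0,\infty)$, with $C'>0$ and $C''>0$.*

So the elasticity condition cannot simply be deleted from [VB26, Theorem 8].

## 4. Extensions

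### 4.1. Heavy-Tailed Noise

Total positivity excludes heavy tails. A different argument covers mixtures of exponential distributions, including the Pareto family $\bar F(z)=(1+z)^{-a}$, $z\ge0$.

**Proposition 3.** *Suppose $\bar F(z)=\int e^{-\lambda z}\,d\rho(\lambda)$ for $z\ge0$, where $\rho$ is a probability measure on $(0,\infty)$. Then the conclusion of Corollary 1 holds for every $m$. Under Assumption 1, the conclusion of Theorem 3 holds for every $n$.*

### 4.2. Quotas

Suppose the designer must also give prescribed values to $r$ functionals of the same form as $\Pi$, and that some equilibrium does so. These constraints are preserved under limits and add $r$ rows to the linear program in the proof of Theorem 3. Hence $n+r+1$ steps suffice under Assumption 1 and $\mathrm{TP}_{2(n+r)+3}$. In Theorem 4, quotas on the prizes won by each type require no extra steps, because the replacement preserves each type's share.

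## 5. Conclusion

Under totally positive noise, the number of tiers a contest designer needs is bounded in terms of the number of types, as it is without noise. Under log-concave noise, the designer may need infinitely many.

We have proved necessity of total positivity only for identical agents, in the sense of Theorem 5. Proposition 3 shows that it is not necessary for the conclusion of Theorem 3. A description of all noise distributions for which $n+1$ steps always suffice remains open.

## Appendix A. Proofs

### A.1. Proof of Theorem 2

We begin with a nondegenerate case.

**Lemma 1.** *Let $K$ be strictly $\mathrm{TP}_{2m+1}$, and let $\nu$ be a measure on a compact interval $I$ with a positive continuous density. For $w=(w_1<\dots<w_{2m})$ there is a unique measure $\nu_w$, supported on at most $m$ points of $I$, such that*
$$E_w(x):=\int K(x,t)\,d(\nu_w-\nu)(t)$$
*vanishes at $w_1,\dots,w_{2m}$. Moreover, $E_w\le0$ outside $\bigcup_i(w_{2i-1},w_{2i})$, $\nu_w(I)\le\nu(I)$, and $E_w(x)$ is continuous in $(w,x)$.*

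*Proof.* Theorem 1 with $v_j=K(w_j,\cdot)$ gives $\nu_w$, with interior atoms $t_1<\dots<t_m$. The difference of two solutions is supported on at most $2m$ points, so it vanishes by strict total positivity.

Let $I_0,\dots,I_m$ be the successive components of $I\setminus\{t_1,\dots,t_m\}$. Put
$$U_{2j}(x)=\int_{I_j}K(x,t)\,d\nu(t),\qquad U_{2j-1}(x)=K(x,t_j).$$
By multilinearity, the determinant of $U_0,\dots,U_{2m}$ at any $2m+1$ increasing points is positive. So is the determinant $\Delta$ of $U_1,\dots,U_{2m}$ at $w_1,\dots,w_{2m}$.

Let $x$ differ from all the $w_j$ and exceed exactly $r$ of them. Evaluate the first determinant at $x,w_1,\dots,w_{2m}$, arranged in increasing order. Since $-E_w$ equals $U_0$ plus a combination of $U_1,\dots,U_{2m}$, we may replace the column $U_0$ by $-E_w$. Expanding along this column gives
$$-(-1)^rE_w(x)\,\Delta>0 .$$
Thus $E_w(x)<0$ when $r$ is even. Letting $x\to\infty$ gives $\nu_w(I)\le\nu(I)$.

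Finally, if $w^l\to w$, every weak limit point of $\nu_{w^l}$ is supported on at most $m$ points and solves the equations at $w$. It therefore equals $\nu_w$, which proves continuity. ∎

We now prove the theorem. If $g=0$, take $h=0$. Assume $g\ne0$.

**Step 1.** *We may assume $z_1>-\infty$.*

Suppose exactly $\ell\ge1$ of the $z_i$ equal $-\infty$. Then $B(-\infty)=g(-\infty)=:g_0$. Apply the theorem to $g-g_0$, $B-g_0$ and the last $m-\ell$ triples, taking the zero rule if $\ell=m$. Adding $g_0$ to the result gives a rule $h$ with at most $m-\ell+1$ steps that satisfies part 1. Also $P_h(-\infty)\ge g_0=B(-\infty)$, which gives part 2 for the first $\ell$ triples.

**Step 2.** *Approximation.*

Fix a small $\delta>0$. Add to $\epsilon$ an independent centered normal variable with density $\gamma$, of variance so small that the new kernel $K_\delta$ satisfies $|K_\delta-K|\le\delta$. For $p\le2m+1$, the Cauchy–Binet formula gives
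$$\det[K_\delta(x_i,t_j)]=\int_{y_1<\dots<y_p}\det[\gamma(y_l-x_i)]\,\det[K(y_l,t_j)]\,dy .$$
The first factor is positive, since the Gaussian kernel is strictly totally positive. The second is continuous and nonnegative. It is not identically zero, because distinct translates of a distribution function are linearly independent: the characteristic function is nonzero near the origin. So $K_\delta$ is strictly $\mathrm{TP}_{2m+1}$. This smoothing device is standard [Kar68].

By truncating and smoothing the measure of $g$, choose $\nu_\delta$ of mass $g(\infty)$, with a positive continuous density on a compact interval, such that
$$\Big|\int K(x,t)\,d\nu_\delta(t)-P_g(x)\Big|\le\delta\qquad\text{for }|x|\le1/\delta .$$
From now on, $\nu_w$ and $E_w$ come from Lemma 1 applied to $K_\delta$ and $\nu_\delta$.

Put $J_{2i-1}=[a_i,z_i]$ and $J_{2i}=[z_i,b_i]$. If $a_1=-\infty$, use $J_1=[-1/\delta,z_1]$ instead. Call $z_i$ the *inner* endpoint of these two intervals, and the other endpoint *outer*. Let
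$$D=B-P_g,\qquad D_\delta=\big(D-D(\min J_1)\big)^+ .$$
Then $D_\delta\ge0$ vanishes at all outer endpoints, and $D_\delta\to D$ uniformly as $\delta\to0$.

**Step 3.** *Choice of the nodes.*

For $s\in J_1\times\dots\times J_{2m}$, put $w_j=s_j+j\delta$. These nodes are strictly increasing. Set $w_0=-\infty$ and $w_{2m+1}=\infty$, and define the continuous functions
$$\varphi_j(s)=\max_{x\in J_j}\big[E_w(x+j\delta)-D_\delta(x)\big].$$

If $s_j$ is the outer endpoint of $J_j$, taking $x=s_j$ shows that $\varphi_j(s)\ge0$.

Suppose $s_j$ is the inner endpoint, and let $x\in J_j$. Then $x+j\delta$ lies in $(w_{j-1},w_j]$ if $j$ is odd, and in $[w_j,w_{j+1})$ if $j$ is even. In both cases $E_w(x+j\delta)\le0$ by Lemma 1. So $\varphi_j(s)\le0$.

The Poincaré–Miranda theorem states that a continuous map on a box has a zero if, for each $j$, its $j$th component has weakly opposite signs on the two $j$th faces. Degenerate intervals are covered by parametrizing each $J_j$ by $[0,1]$. Hence $\varphi(s)=0$ for some $s$. Let $h_\delta$ be the rule with the corresponding measure $\nu_w$. It has at most $m$ steps, and $h_\delta(\infty)\le g(\infty)$.

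**Step 4.** *Passage to the limit.*

Let $\omega$ be the modulus of continuity of $F$, and compute $P_{h_\delta}$ with the original noise. For $|x|\le1/\delta$ and $0\le j\le2m$,
$$\big|E_w(x+j\delta)-\big(P_{h_\delta}(x)-P_g(x)\big)\big|\le3\delta+2\omega(2m\delta).$$
Together with $\varphi_j(s)=0$, this gives
$$\max_{J_j}\,(P_{h_\delta}-B)\longrightarrow0\qquad\text{as }\delta\to0. \tag{1}$$
If a real $x$ lies in no $[a_i,b_i]$, then for small $\delta$ it lies in no $(w_{2i-1},w_{2i})$. So $\limsup P_{h_\delta}(x)\le P_g(x)\le B(x)$.

Along a subsequence, the jumps of $h_\delta$ converge and its thresholds converge in $[-\infty,\infty]$. Discard the thresholds that tend to $+\infty$. We obtain a rule $h$ with at most $m$ steps, with $h(\infty)\le g(\infty)$ and $P_{h_\delta}\to P_h$ on $\mathbb R$. By the previous paragraph $P_h\le B$ on $\mathbb R$, and hence on $\mathcal X$.

Let $x_\delta$ attain the maximum in (1). Along a further subsequence, $x_\delta$ converges to a point $x$ of the corresponding interval $[a_i,z_i]$ or $[z_i,b_i]$. For real $y>x$, monotonicity gives $P_h(y)\ge\lim P_{h_\delta}(x_\delta)=B(x)$. Letting $y\downarrow x$ gives $P_h(x)=B(x)$. ∎

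### A.2. Proof of Theorem 3

Definition 2 depends on the rule only through $P_g$. We may therefore speak of an equilibrium for any non-decreasing $P:\mathcal X\to[0,1]$. The noise-free contest is the case $P=g$.

**Lemma 2.** *Let Assumption 1 hold. Let non-decreasing functions $P_l:\mathcal X\to[0,1]$ converge on a dense subset of $\mathbb R$ to a function $P$ that is non-decreasing and right-continuous on $\mathcal X$.*

1. *If $x_l$ is a best response of type $i$ to $P_l$ and $(P_l(x_l),x_l)\to(p,x)$, then $p=P(x)$ and $x$ is a best response to $P$.*
2. *Given equilibria $\mu^l$ for $P_l$, there are a subsequence and an equilibrium $\mu$ for $P$ such that, for each $i$, the law of $(P_l(x),x)$ under $\mu_i^l$ converges weakly to the law of $(P(x),x)$ under $\mu_i$.*

*Proof.* For $y>x$ in the dense set, $p\le\lim P_l(y)=P(y)$. Hence $p\le P(x)$. Also $u_i(p,x)\ge u_i(P(y),y)$ for $y$ in the dense set, and so for all $y\in\mathcal X$ by right-continuity. Taking $y=x$ gives $p\ge P(x)$. This proves part 1.

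The laws in part 2 live on the compact set $[0,1]\times[-\infty,\bar x]$, so they converge along a subsequence. Part 1 applies to every point in the support of a limit law, and the budget equation passes to the limit. ∎

**Step 1.** *An optimum exists for every continuous $F$.*

The constant rule $k$ has an equilibrium, and $\Pi$ is bounded on equilibria. Take a maximizing sequence $(g_l,\mu^l)$. By Helly's theorem, a subsequence of $g_l$ converges to a rule $g$ outside a countable set. Since $F$ is continuous, $P_{g_l}\to P_g$ on $\mathbb R$. Lemma 2 gives an optimal equilibrium $(g,\mu)$.

**Step 2.** *At most $n+1$ effort levels are needed.*

Keep $g$ fixed. By Carathéodory's theorem, each $\mu_i$ can be replaced by a finitely supported probability measure on the compact set $A_i(g)$, without changing the integrals of $P_g$ and $\Phi_i(P_g(\cdot),\cdot)$.

Choosing the weights on these finite supports is a feasible, bounded linear program. It has $n+1$ equality constraints: one for each type and one for the budget. A basic optimal solution has at most $n+1$ positive weights.

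**Step 3.** *At most $n+1$ steps are needed.*

Apply Corollary 1 at these effort levels. For every type, $u_i(P_h(x),x)\le u_i(P_g(x),x)$ on $\mathcal X$, with equality at the chosen levels. These levels thus remain best responses under $h$. The budget and the value of $\Pi$ are unchanged. ∎

### A.3. Proof of Theorem 4

Write $A_i=A_i(g)$ and $B=\min_i(W_i+c_i)/V$. Then $P_g\le B$, and $P_g=B=(W_i+c_i)/V$ on $A_i$.

If $x\in A_i$ and $x'\in A_{i+1}$, adding the two incentive constraints gives $(c_i-c_{i+1})(x)\le(c_i-c_{i+1})(x')$. Hence $x\le x'$.

Define $z_i$ by $c_i(z_i)=\int c_i\,d\mu_i$. Let $a_i$ be the largest point of $A_i$ with $a_i\le z_i$, and let $b_i$ be the smallest with $b_i\ge z_i$. These points satisfy the hypotheses of Theorem 2 with $m=n$. We obtain a rule $h$ with at most $n$ steps and $P_h\le B$, with equality at points $a_i'\in[a_i,z_i]$ and $b_i'\in[z_i,b_i]$.

For every $j$, the function $(W_j+c_j)-(W_i+c_i)$ is monotone, and it is nonnegative at $a_i$ and $b_i$. Hence $B=(W_i+c_i)/V$ on all of $[a_i,b_i]$. It follows that $a_i'$ and $b_i'$ are best responses of type $i$ to $h$, with payoff $W_i$.

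Let $\mu_i'$ be the distribution on $\{a_i',b_i'\}$ with mean cost $c_i(z_i)$. Type $i$ has average winning probability $(W_i+c_i(z_i))/V$ under both $(g,\mu)$ and $(h,\mu')$. So $(h,\mu')$ is an equilibrium, and part 1 holds.

If $a_i=b_i$, then $\mu_i'=\delta_{z_i}$ and part 2 is Jensen's inequality. Otherwise, let $L$ be the affine function that agrees with $\psi$ at $c_i(a_i)$ and $c_i(b_i)$. Then $\psi\ge L$ between these values and $\psi\le L$ outside them. Since $\mu_i$ gives no mass to $(a_i,b_i)$,
$$\int\psi(c_i)\,d\mu_i\le L(c_i(z_i))\le\int\psi(c_i)\,d\mu_i' .$$

For the last assertions, apply this to an optimal equilibrium, which exists by Step 1 of Section A.2. Aggregate effort corresponds to $\psi_i=C_i^{-1}$. ∎

### A.4. Proof of Theorem 5

Theorem 4 shows that statement 1 implies statement 2. For the converse, fix real numbers $t_1<t_2<t_3$ and $x_0<M$. Choose $\lambda\in(0,1)$ with
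$$\eta(t_2-x_0)=\lambda\eta(t_1-x_0)+(1-\lambda)\eta(t_3-x_0).$$
Put $k=K(x_0,t_3)$, $\beta_1=\lambda k/K(x_0,t_1)$ and $\beta_3=1-\lambda$. Then $g=\beta_1\mathbb I_{[t_1,\infty)}+\beta_3\mathbb I_{[t_3,\infty)}$ is a rule, with $P_g(x_0)=k$ and $P_g'(x_0)=k\eta(t_2-x_0)$.

Take $V=1$, $c(x)=P_g(x)+(x-M)^+$ and $\psi=\sqrt{\cdot}$. In any equilibrium, $\int c\,d\mu=k-W\le k$. The objective is therefore at most $\sqrt k$, with equality exactly when $W=0$ and $\mu=\delta_{x_0}$. The pair $(g,\delta_{x_0})$ attains this value.

By statement 2, some one-step rule satisfies $\alpha K(\cdot,t)\le c$, with equality at $x_0$. Comparing logarithmic derivatives at $x_0$ shows that $t$ is finite and $\eta(t-x_0)=\eta(t_2-x_0)$. So $t=t_2$ and $\alpha=k/K(x_0,t_2)$. Neither depends on $M$. Letting $M\to\infty$,
$$\alpha K(x,t_2)\le\beta_1K(x,t_1)+\beta_3K(x,t_3)\quad\text{for all }x,\text{ with equality at }x_0 . \tag{2}$$

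Since $\eta$ is strictly increasing, $K$ is strictly $\mathrm{TP}_2$. Thus $s(x)=K(x,t_3)/K(x,t_1)$ is continuous and strictly increasing, and we can write $K(x,t_2)/K(x,t_1)=Y(s(x))$.

As $x_0$ was arbitrary, (2) says that $Y$ has a supporting line from above at every point. So $Y$ is concave. Hence, for $x_1<x_2<x_3$, the determinant with rows $\big(1,Y(s(x_i)),s(x_i)\big)$ is nonnegative. Multiplying row $i$ by $K(x_i,t_1)$ gives $\mathrm{TP}_3$. ∎

### A.5. Proof of Corollary 2

**Lemma 3.** *Let Assumption 2 hold. Let $g_s$, $s\in[s_0,s_1]$, be step rules with a common finite set of real thresholds and with jumps continuous in $s$. Suppose that, without noise, every profile of best responses wins a mass of prizes below $k$ at $s_0$ and above $k$ at $s_1$. Then, for all small $\sigma$, some $g_s$ has an equilibrium under the noise $\sigma\epsilon$. As $\sigma\to0$, every limit of these equilibria is a noise-free equilibrium of some $g_s$.*

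*Proof.* By Lemma 2, the two strict inequalities persist for small $\sigma$. Fix such a $\sigma$. The masses of prizes won by profiles of best responses to $g_s$ form a compact interval, whose graph in $s$ is closed.

Consider the set of $s$ for which this interval meets $[0,k]$, and the set for which it meets $[k,1]$. Both are closed and nonempty, and they cover $[s_0,s_1]$. So they intersect, and at a common point the interval contains $k$. The last claim follows from Lemma 2. ∎

**Step 1.** *Part 1.*

By Theorem 4, a one-step rule is optimal. A constant rule yields zero effort, so it remains to exhibit an equilibrium with positive effort.

Under $\mathbb I_{[t,\infty)}$, the winning probability of a best response tends to $1$ as $t\to-\infty$, because the rent tends to $V$. It tends to $0$ as $t\to\infty$, because best responses are at most $\bar x$. The connectedness argument of Lemma 3 gives an equilibrium for some real $t$. Its aggregate effort is positive, since zero effort never wins.

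**Step 2.** *Part 2.*

Absorb $\sigma$ into $F$. With $z_k=\bar F^{-1}(k)$, we then have $\eta(z_k)=H/\sigma\le1$. Fix $t\in\mathbb R$ and let $Q(\xi)=\bar F(t-\log\xi)$, with $Q(0)=0$.

We claim that if $Q(\xi_0)\ge k$, then the tangent to $Q$ at $\xi_0$ lies above $Q$ on $[0,\infty)$. With $z=t-\log\xi$, we have $Q'(\xi)=e^{z-t}f(z)$. This is strictly log-concave in $z$. So $Q'$ first strictly increases and then strictly decreases, where either phase may be empty.

Since $z_0=t-\log\xi_0\le z_k$,
$$\xi_0Q'(\xi_0)=\eta(z_0)Q(\xi_0)\le Q(\xi_0).$$
Thus $Q'(\xi_0)$ is at most the average of $Q'$ over $(0,\xi_0)$, and $\xi_0$ lies in the decreasing phase. The tangent minus $Q$ is nonnegative at $0$ and zero at $\xi_0$. Between these points it rises (possibly not at all) and then falls, and after $\xi_0$ it rises. This proves the claim.

In an equilibrium of $\alpha\mathbb I_{[t,\infty)}$, some best response $\xi_0>0$ has $\alpha Q(\xi_0)\ge k$. It satisfies $\alpha VQ'(\xi_0)=C'(\xi_0)$. By the claim and strict convexity of $C$, it is the only best response. Therefore $\alpha Q(\xi_0)=k$, and
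$$\xi_0C'(\xi_0)=kV\eta(z_0)\le kV\eta(z_k).$$

The function $\xi C'(\xi)$ increases continuously and strictly from $0$ to $\infty$. Let $\xi^*$ solve $\xi^*C'(\xi^*)=kV\eta(z_k)$, so that $\xi_0\le\xi^*$. Take $\alpha=1$ and $t=\log\xi^*+z_k$. The budget and the first-order condition hold at $\xi^*$, and by the claim $\xi^*$ is a best response. This equilibrium is optimal by part 1.

**Step 3.** *Part 3.*

In every equilibrium $\int c\,d\mu=kV-W$. By Jensen's inequality, aggregate effort is at most $\xi^\circ=C^{-1}(kV)$. Equality requires all agents to exert $\xi^\circ$ and to win with probability $k$.

Fix $0<\xi<\xi^\circ$ and $s_0\in(C(\xi)/V,k)$. Apply Lemma 3 to $g_s=s\mathbb I_{[\log\xi,\infty)}$ for $s\in[s_0,1]$. Without noise, $\xi$ is the only optimal effort under each $g_s$. So the limit inferior of maximal aggregate effort is at least $\xi$. As $\xi$ was arbitrary, maximal aggregate effort tends to $\xi^\circ$.

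Suppose rules with $\alpha=1$ were optimal along a sequence $\sigma\to0$. Lemma 2 would give a noise-free equilibrium of a $\{0,1\}$-valued rule with aggregate effort $\xi^\circ$. Every agent would win with probability $k\in(0,1)$, which is impossible. ∎

### A.6. Proof of Proposition 1

Write $\theta_i=n+1-i$. Consider equilibria of rules with at most $m$ steps along a sequence $\sigma\to0$. By Lemma 2, a subsequence converges to a noise-free equilibrium of a rule with at most $m$ steps. Without noise, every real best response is a threshold of the rule. So the limit has at most $m$ positive effort levels.

It therefore suffices to show that every limit of optimal equilibria has $n$ positive effort levels in part 1, and $n+1$ in part 2.

**Step 1.** *Part 1.*

Put $\gamma_i=\theta_i+n-i$, $\xi_i=1/\gamma_i$ and $\xi_0=0$, so that $\xi_0<\xi_1<\dots<\xi_n$. Let
$$Vp_i=\sum_{j\le i}\theta_j(\xi_j^2-\xi_{j-1}^2),\qquad k=\frac1n\sum_ip_i,$$
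with $V$ chosen so that $p_n=1/2$. Then $nVk=\sum_i\gamma_i\xi_i^2=\sum_i\xi_i$.

In any equilibrium, let $m_i=\int e^{2x}d\mu_i$. We have $W_1\ge0$. Since type $i+1$ can imitate type $i$, we also have $W_{i+1}\ge W_i+m_i$. Hence $nVk=\sum_i(W_i+\theta_im_i)\ge\sum_i\gamma_im_i$. It follows that
$$\sum_i\gamma_i\int(e^x-\xi_i)^2d\mu_i\le2\sum_i\Big(\xi_i-\int e^xd\mu_i\Big). \tag{3}$$

Take $\lambda\in(1/2,1)$ with $\lambda^3>(n-1)/n$. For $s\in[\lambda,1/\lambda]$, let $g_s$ start at zero and rise to the height $sp_j$ at $\log(\lambda\xi_j)$. Without noise, climbing step $j$ gives type $i$ the gain
$$(s\theta_j-\lambda^2\theta_i)(\xi_j^2-\xi_{j-1}^2).$$
This is positive for $j\le i$ and negative for $j>i$. So type $i$ exerts $\lambda\xi_i$, and the mass of prizes won is $sk$.

Apply Lemma 3 and let $\lambda\uparrow1$. This shows that, for optimal equilibria, the right side of (3) tends to zero with $\sigma$. Their limit has the $n$ effort levels $\xi_1,\dots,\xi_n$.

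**Step 2.** *Part 2.*

For $|s|\le1/4$, put $\tau_0=n+\frac12$, $\tau_1=n+s$, and $\tau_j=\theta_j+\frac12$ for $2\le j\le n$. Let $g_s$ start at zero and jump by $\tau_j(2j+1)/V$ at $\log(j+1)$, for $j=0,\dots,n$. Take $V$ so large that $g_s<1$ for all such $s$.

Without noise, climbing step $j$ gives type $i$ the gain $(\tau_j-\theta_i)(2j+1)$. So type $i\ge2$ exerts effort $i+1$. Type 1 exerts $1$ if $s<0$, exerts $2$ if $s>0$, and is indifferent between them if $s=0$.

Let $p_j$ be the height of the rule at $\log(j+1)$ when $s=0$, and put
$$k=\frac1n\Big(\frac{p_0+p_1}2+\sum_{i\ge2}p_i\Big).$$
Let $T_1=\{(p_0,1),(p_1,2)\}$, let $T_i=\{(p_i,i+1)\}$ for $i\ge2$, and let $\Phi_i(p,x)=-\operatorname{dist}\big((p,e^x),T_i\big)$.

The noise-free mass of prizes won is below $k$ for $s<0$ and above $k$ for $s>0$. So the equilibria given by Lemma 3 have limits only at $s=0$, and the optimal value tends to $0$.

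Every limit of optimal equilibria is therefore supported on the sets $T_i$. The budget forces type 1 to use both points of $T_1$. This gives $n+1$ positive effort levels. ∎

### A.7. Proof of Proposition 2

In this proof, the action $x$ corresponds to effort $e^{x/4}$. Dividing actions, noise and scores by $4$ restores the model of Section 3.

**Step 1.** *The noise.*

Let $M(s)=\int_0^1e^{su-u^2/2}du$ and $\kappa=1/(4M(1/4))$. Since $M(1/4)\ge e^{-1/4}$, we have $\kappa\le e^{1/4}/4<1/e$. Define
$$f(z)=e^{-z/4-z^2/2}\quad(z\le0),\qquad f'(z)=-\kappa\int_0^1f(z-u)\,du\quad(z>0), \tag{4}$$
with $f$ continuous at $0$. The second equation amounts to
$$f''(z)=\kappa\big(f(z-1)-f(z)\big)\quad(z>0),\qquad f(0)=1,\quad f'(0)=-\tfrac14 . \tag{5}$$
This can be solved successively on $[0,1],[1,2],\dots$. The resulting $f$ is $C^1$ on $\mathbb R$, and it is $C^\infty$ away from $0,1,2,\dots$.

On the maximal interval $(-\infty,Z)$ where $f>0$, put $r=-f'/f$. For $z\le0$ we have $r(z)=\frac14+z$. For $z>0$,
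$$r(z)=\kappa\int_0^1\exp\Big(\int_{z-u}^zr\Big)du,\qquad r'(z)=\kappa\int_0^1\frac{f(z-u)}{f(z)}\big(r(z)-r(z-u)\big)du .$$
In particular, $0<r'(0+)<1/4$. At a first zero of $r'$, the last integral would be positive. So $r$ is strictly increasing.

At a first point with $r=1$, the first formula would give $1\le\kappa e$. So $r<1$, which gives $f(z)\ge e^{-z}$ for $0<z<Z$ and hence $Z=\infty$.

Thus $f$ is positive and strictly log-concave, and $1/4<r<1$ on $(0,\infty)$. It is integrable. After normalization, which preserves the linear equations in (4) and (5), it satisfies Assumption 3.

**Step 2.** *An inequality satisfied by all rules.*

Let $\chi(z)=\kappa\int_0^1\bar F(z-u)\,du-f(z)$. By (4), $\chi'=0$ on $(0,\infty)$. Since $\chi(\infty)=0$, we get $\chi=0$ on $[0,\infty)$.

For $z<0$, we have $\chi'(z)=f(z)\big[r(z)-\kappa M(r(z))\big]$ and $r(z)<1/4$. The function $s/M(s)$ is nonpositive for $s\le0$. It is strictly increasing on $(0,1]$, because $M'/M<1$, and it equals $\kappa$ at $1/4$. So $\chi'<0$ on $(-\infty,0)$, and $\chi\ge0$ on $\mathcal X$.

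Integrating $\chi$ against the measure $\nu$ of any rule $g$ gives
$$P_g'(0)\le\kappa\int_0^1P_g(u)\,du, \tag{6}$$
with equality if $\nu$ is supported on $[0,\infty)$.

**Step 3.** *The cost.*

Let $t_l=1+2^{-l}$ and $g^*=\sum_{l\ge1}2^{-l}\mathbb I_{[t_l,\infty)}$. Write $P_*=P_{g^*}$ and put $k=P_*(0)$.

For $x\le1$, every $t_l-x$ is positive, so $P_*''(x)>P_*'(x)/4>0$. Hence $Q(\xi)=P_*(4\log\xi)$ satisfies $Q(0)=0$, and $Q'>0$ and $Q''>0$ on $(0,e^{1/4}]$.

Let $C=Q$ on $[0,e^{1/4}]$. Extend it as a twice continuously differentiable function by
$$C''(\xi)=\max\{Q''(\xi),Q''(e^{1/4})\}\qquad(\xi>e^{1/4}).$$
Then $C$ has the stated properties. Also $c(x)=C(e^{x/4})\ge P_*(x)$, with equality for $x\le1$.

Thus $(g^*,\delta_0)$ is an equilibrium with zero rent. It attains the Jensen bound $C^{-1}(k)=1$ on aggregate effort. By strict convexity, every optimal equilibrium $(g,\mu)$ has $\mu=\delta_0$ and zero rent. So $P_g\le P_*$ on $(-\infty,1]$, with equality at $0$. By (6),
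$$P_*'(0)=P_g'(0)\le\kappa\int_0^1P_g\le\kappa\int_0^1P_*=P_*'(0).$$
Therefore $P_g=P_*$ on $[0,1]$.

**Step 4.** *No rule with finitely many steps is optimal.*

If $g$ has finitely many steps, then $P_g$ is $C^\infty$ on $(0,1)$ outside a finite set. We show that $P_*$ is not.

Since $r'(0-)=1\ne r'(0+)$, the function $f''$ jumps at $0$. By (5), $f'''$ is Lipschitz on $(0,2)$. It is differentiable there except at $1$, where its one-sided derivatives differ. For $x\in(0,1)$,
$$P_*^{(4)}(x)=-\sum_l2^{-l}f'''(t_l-x).$$
By dominated convergence, one-sided derivatives of this series can be taken term by term. They differ at each of the infinitely many points $x=2^{-l}$. ∎

### A.8. Proof of Proposition 3

The proof of Theorem 3 uses total positivity only through Corollary 1. So it suffices to prove the conclusion of that corollary. We also show that $h(\infty)\le g(\infty)$. As in Step 1 of Section A.1, we may then assume that $S=\{x_1<\dots<x_m\}$ consists of real points.

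We will place the thresholds of $h$ on $S$. The jumps then lie in a compact simplex, and $F$ is a uniform limit of finite mixtures of exponentials. So we may assume that $\rho$ has finite support. The argument is the classical balayage construction of potential theory.

**Step 1.** *The kernel $K$ is a hitting probability.*

The Laplace transform $\hat f(s)=\int\frac{\lambda}{\lambda+s}\,d\rho(\lambda)$ is a rational function that decreases between consecutive poles. It has one simple zero $-d_l$ in each such gap, and no others. Partial fractions give
$$\Psi(s):=\frac{s}{\hat f(s)}=s+as^2+\sum_lb_l\frac{s^2}{s+d_l},\qquad a,b_l,d_l>0 .$$
Hence $\Psi(s)=\log\mathbb E e^{-sZ_1}$, where $Z$ is a Brownian motion with drift plus upward exponential jumps of mean $1/d_l$ arriving at rates $b_ld_l$. Its mean is $\mathbb EZ_1=-\Psi'(0)=-1$.

For a Lévy process with no downward jumps and negative mean, the Pollaczek–Khinchine formula states that $\mathbb Ee^{-s\sup Z}=s\Psi'(0)/\Psi(s)$ [Kyp14, Chapter 8]. Thus $\sup Z$ has distribution $F$.

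Since $Z$ tends to $-\infty$ without downward jumps, $K(x,t)$ is the probability that $x+Z$ visits $t$. Moreover, $P_g(x)=\mathbb E\,g(x+\sup Z)$.

**Step 2.** *Construction of $h$.*

For $T\subseteq S$, let $\tau\ge0$ be the first time at which $x+Z$ is in $T$, and put
$$R_Tv(x)=\mathbb E\big[v(x+Z_\tau);\ \tau<\infty\big].$$
By the strong Markov property, $R_TP_g\le P_g$ for every rule $g$, and $R_TK(\cdot,t)=K(\cdot,t)$ for $t\in T$.

The matrix $[K(x_i,x_j)]$ has entries $1$ for $j\le i$ and entries below $1$ for $j>i$. Subtracting its last row from the others gives a triangular system, so it is invertible. Choose $\beta$ such that $v=\sum_j\beta_jK(\cdot,x_j)$ equals $P_g$ on $S$. Then
$$v=R_Sv=R_SP_g\le P_g,\qquad \sum_j\beta_j=v(x_m)\le g(\infty).$$

It remains to show that $\beta_j\ge0$. The linear functional
$$L_j\phi=\phi(x_j)-R_{S\setminus\{x_j\}}\phi(x_j)$$
is nonzero and depends only on the values of $\phi$ on $S$. It annihilates $K(\cdot,x_i)$ for $i\ne j$. By invertibility, the nonnegative number $L_jK(\cdot,x_j)$ is therefore positive. Finally,
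$$\beta_j\,L_jK(\cdot,x_j)=L_jv=L_jP_g\ge0 .$$
So $h=\sum_j\beta_j\mathbb I_{[x_j,\infty)}$ is the required rule. ∎
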